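# Approximation Accuracy, Error Bound, and Rounding for Semidefinite Localization on Quasirandom Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensor network localization seeks $n$ points in $\Re^d$ from noisy estimates of some of their squared distances. We bound the error of its standard semidefinite relaxation with no assumption on the points or on the noise. We assume only that the measurement graph has discrepancy below a threshold depending on $d$ and $\epsilon$, which admits expanders of bounded degree. Then, outside a set of $\epsilon n$ points, the mean error in the squared distances of all pairs is at most $2+\epsilon$ times the mean noise on the measured pairs. The constant 2 is sharp, an exceptional set is unavoidable, and the underlying error bound characterizes graphs of small discrepancy. On such graphs, rounding the relaxation gives a constant-factor approximation of the anchor-free problem after $\epsilon n$ points are discarded. We also prove exactness for all points in general position on sufficiently strong spectral expanders. Finally, we obtain a constant-factor bound, again outside $\epsilon n$ points, for well-spread networks with fixed radio range and random link failures.

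**Key words.** Sensor network localization, semidefinite relaxation, approximation accuracy, error bound, restricted isometry, expander graph, rounding, matrix completion.

## 1 Introduction

A convex relaxation of an estimation problem is useful if its solution stays near the unknown solution when the data are noisy. In compressed sensing, one condition on the measurements bounds the error by a constant times the noise, for all sparse signals at once [8]. Tseng [26] placed sensor network localization beside compressed sensing and asked how well its semidefinite relaxation approximates it. At the time there were only partial answers, for exact data. We give an answer of the compressed sensing type.

A *configuration* is a list $z=(z_1,\dots,z_n)$ of points in $\Re^d$, possibly with repetitions. Its *distance matrix* $D(z)$ has entries $\|z_i-z_j\|^2$. The measurement graph is a nonempty symmetric set $\mathcal A$ of pairs $(i,j)$ with $i\ne j$. For each such pair we are given an estimate $b_{ij}=b_{ji}$ of $D(z^0)_{ij}$, where $z^0$ is the true configuration. Some points, the *anchors*, may have known positions.

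Fix $\rho\ge1$. For a symmetric matrix $H$ and $C\subseteq\{1,\dots,n\}$, let

$$\|H\|_{\mathcal A}:=\Big(\frac1{|\mathcal A|}\sum_{(i,j)\in\mathcal A}|H_{ij}|^\rho\Big)^{1/\rho},\qquad \|H\|_C:=\Big(\frac1{n^2}\sum_{i,j\in C}|H_{ij}|^\rho\Big)^{1/\rho}.$$

The noise level is $\delta:=\|D(z^0)-b\|_{\mathcal A}$. The localization problem is

$$\min_z\ \|D(z)-b\|_{\mathcal A}\quad\text{subject to}\quad z_i\in\Re^d\ \ \forall i,\qquad z_j=z_j^0\ \text{ for anchors } j. \tag{1}$$

It is NP-hard for every $d$ [22]. Biswas and Ye [6] relax it by letting the points leave $\Re^d$:

$$\min_{D=D(q)}\ \|D-b\|_{\mathcal A}\quad\text{subject to}\quad q_i\in\Re^{d+n}\ \ \forall i,\qquad q_j=(z_j^0,0)\ \text{ for anchors } j. \tag{2}$$

This problem is convex in the Gram matrix of the $q_i$ and the first $d$ unit vectors. For $\rho=1$ it is the semidefinite program (SDP) in [26, Eq. (12)]. Measured pairs of anchors, if any, do not affect its solutions.

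**Question 1:** Is the error of (2) at most a constant times $\delta$, whatever the configuration?

**Question 2:** Can a solution of (2) be rounded to a nearly optimal solution of (1)?

There are reasons to expect negative answers. The solution set of (2) can jump under arbitrarily small changes in $b$ [21]. General error bounds for SDP are only Hölderian, with data-dependent constants [24]. For nuclear norm matrix completion, adversarial noise can be amplified by a factor that grows with $n$ [15].

We show that both answers are positive on quasirandom graphs, once a small fraction of the points is set aside; see Sections 2 and 3. The graph is fixed first, and the points and the noise may be chosen with knowledge of it. The relaxation needs neither a regularizer nor the value of $\delta$. Section 4 treats networks with a fixed radio range. We measure errors in distances because, with no assumption on the anchors, the data need not determine positions.

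Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $e_i$ is the $i$th unit vector. The adjacency matrix of $\mathcal A$ is $A$. For any matrix $B$, we write $B(S,S'):=\sum_{i\in S,j\in S'}B_{ij}$. With $p:=|\mathcal A|/n^2$, the *discrepancy* of the graph is

$$\operatorname{disc}(\mathcal A):=\max_{S,S'\subseteq\{1,\dots,n\}}\frac{\big|A(S,S')-p|S||S'|\big|}{pn^2}.$$

Suppose the graph is $k$-regular and all eigenvalues of $A$ but the largest lie in $[-\lambda,\lambda]$. Then the expander mixing lemma gives $\operatorname{disc}(\mathcal A)\le\lambda/k$. Nonbipartite Ramanujan graphs [18] have $\lambda\le2\sqrt{k-1}$, so any fixed positive discrepancy is achievable with $O(n)$ measurements.

## 2 Approximation Accuracy of the Relaxation

For exact data, So and Ye [23] characterized exactness of (2) by uniqueness of the realization in all dimensions. Trilateration graphs have this property [27]. Tasissa and Lai [25] recover incoherent configurations from $O(n\log^2n)$ random distances. Whether exact random distances determine a nongeneric point set, or a large part of it, is studied in [3, 4, 11, 19]. Generic rigidity of expanders is studied in [16].

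For matrix completion on expanders, Heiman, Schechtman, and Shraibman [12] obtain an additive error that does not vanish with the noise. Bhojanapalli and Jain [5] obtain exact recovery under strong incoherence. Kelner et al. [14] avoid incoherence by giving up a few rows and columns, as we do. They use an iterative method and a nearly linear number of random samples of a fixed matrix.

Our error bound uses only two properties of a difference of distance matrices. For a subspace $\mathcal N\subseteq\Re^n$, define the cone

$$\mathcal K(\mathcal N):=\{H=H^T\mid H_{ii}=0\ \ \forall i,\quad y^THy\ge0\ \ \forall y\in\mathcal N\}.$$

For a configuration $z$ in $\Re^d$, let $\mathcal N_z:=\{y\mid\sum_iy_i(1,z_i)=0\}$, which has codimension at most $d+1$. For any configuration $q$, in any dimension,

$$y^T\big(D(z)-D(q)\big)y=2\Big\|\sum_iy_iq_i\Big\|^2\qquad\forall y\in\mathcal N_z. \tag{3}$$

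Hence $D(z)-D(q)\in\mathcal K(\mathcal N_z)$.

**Theorem 1** *Let $r\ge1$ be an integer and let $0<\epsilon<1$.*

**(a)** *For every $\rho\ge1$ there exists $\gamma=\gamma(r,\rho,\epsilon)>0$ with the following property. If $\operatorname{disc}(\mathcal A)\le\gamma$ and $\mathcal N$ has codimension at most $r$, then there is a set $C$ with $|C|\ge(1-\epsilon)n$ such that*

$$\|H\|_C\le(1+\epsilon)\|H\|_{\mathcal A}\qquad\forall H\in\mathcal K(\mathcal N). \tag{4}$$

**(b)** *For $\rho=1$, the same holds with $\gamma=10^{-7}(\epsilon/4r)^{14}$ if the factor $1+\epsilon$ in (4) is replaced by $80(4r/\epsilon)^5$.*

The proof is given in Appendix A. The threshold in (a) is extremely small and we do not compute it. Part (b) shows that, for a constant factor, degree polynomial in $r/\epsilon$ suffices. Neither part aims at practical constants.

**Corollary 1** *Suppose that $\operatorname{disc}(\mathcal A)\le\gamma(d+1,\rho,\epsilon)$. For every configuration $z^0$ in $\Re^d$ there is a set $C$ with $|C|\ge(1-\epsilon)n$ such that, for all data $b$ and every solution $D$ of (2),*

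$$\|D-D(z^0)\|_C\le2(1+\epsilon)\,\delta. \tag{5}$$

*Every feasible $D$ satisfies $\|D-D(z^0)\|_C\le(1+\epsilon)(\delta+\|D-b\|_{\mathcal A})$.*

**Proof.** Apply Theorem 1(a) to $\mathcal N_{z^0}$ and use the triangle inequality. Since $D(z^0)$ is feasible for (2), a solution $D$ has $\|D-b\|_{\mathcal A}\le\delta$. ∎

To our knowledge, (5) is the first bound for (2) on sparse graphs whose constant is independent of both $n$ and the configuration. The points may be nearly collinear, clustered, or spread over exponentially many scales. The set $C$ does not depend on the noise.

Theorem 1 also covers positive semidefinite matrix completion with a known diagonal. If $Y,Y^0\succeq0$ have the same diagonal and $Y^0$ has rank at most $r$, then $Y-Y^0\in\mathcal K(\ker Y^0)$. No incoherence is needed.

For exact data and points in general position, the exceptional set can be removed.

**Corollary 2** *There is an absolute constant $c>0$ with the following property. Suppose the graph is $k$-regular with $\lambda\le ck/d^{14}$, and any $d+1$ of the points $z_i^0\in\Re^d$ are affinely independent. If $\delta=0$, then $D(z^0)$ is the only solution of (2).*

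**Proof.** Let $D(q)$ be a solution, so that it agrees with $D(z^0)$ on $\mathcal A$. By Theorem 1(b) with $\epsilon=1/4$, the two matrices agree on $C\times C$ for some $C$ with $|C|\ge3n/4$. Take a maximal such $C$, and let $J$ be its complement.

There is an affine isometry $\phi$ with $q_j=\phi(z_j^0)$ for $j\in C$. For any $i$, the function $\zeta\mapsto\|q_i-\phi(\zeta)\|^2-\|z_i^0-\zeta\|^2$ is affine. If $i\in J$ had $d+1$ neighbors in $C$, this function would vanish identically, and $i$ could be added to $C$. Hence

$$(k-d)|J|\le A(J,J)\le(k/4+\lambda)|J|.$$

A graph with an edge has $\lambda\ge1$. For $c\le1/4$ we therefore have $d\le k/4$ and $\lambda\le k/4$, which forces $J=\emptyset$. ∎

Corollary 2 applies to graphs of bounded degree and arbitrarily large girth [18], where trilateration cannot start. The next result shows that the three main features of (4) and (5) are necessary.

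**Proposition 1** *Let $\rho=1$, with no anchors.*

**(a)** *For each $c<2$ there is an $\epsilon>0$ such that (5), with $c$ in place of $2(1+\epsilon)$, fails for some instances on all large complete graphs.*

**(b)** *If the graph has maximum degree $k$, then for some $z^0$ every set $C$ satisfying (5) for all $b$ omits at least $n/(k+1)-1$ points.*

**(c)** *Suppose that for every configuration $z$ in $\Re$, (4) holds with $\mathcal N=\mathcal N_z$ and some $C$ with $|C|\ge(1-\epsilon)n$. Then $\operatorname{disc}(\mathcal A)\le12\epsilon+2/n$.*

**Proof.** (a) Place half of the points at 0 and half at $e_1$. Put each unordered pair in $\mathcal A_1$ independently with probability $\frac12+\tau$, and otherwise in $\mathcal A_0$. Let $b=0$ on $\mathcal A_1$ and $b=D(z^0)$ on $\mathcal A_0$.

The objective of (2) at $D$, minus its value at 0, is at least a positive multiple of $\sum_{\mathcal A_1}D_{ij}-\sum_{\mathcal A_0}D_{ij}$. By the matrix Bernstein inequality, the difference of the Laplacians of $\mathcal A_1$ and $\mathcal A_0$ is, with high probability, within $O(\sqrt{n\log n})$ of $2\tau nI$ on $\mathbf 1^\perp$. Hence $D=0$ is the only solution. Its error is at least $\frac12-2\epsilon-o(1)$ on every admissible $C$, while $\delta\to\frac12(\frac12+\tau)$. Take $\tau$ and $\epsilon$ small.

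(b) Take an independent set $I$ with $|I|\ge n/(k+1)$. Put its points at $e_1$ and all others at 0. Moving one point of $I$ to $-e_1$ preserves every measured distance and changes its distance to the rest of $I$. So $C$ contains at most one point of $I$. Both configurations lie in $\Re^d$, so no method can distinguish them.

(c) Let $f(S,S'):=(A(S,S')-p|S||S'|)/(pn^2)$. Taking $z=0$ and $q$ the indicator of $S$ in (4) gives $2f(S,S^c)\ge-3\epsilon$.

Next let $z$ be the indicator of $S$, and let $q_i=e_i$ on $S$ and $q_i=0$ elsewhere. Then $D(q)-D(z)$ equals 2 on distinct pairs in $S$ and 0 elsewhere, so (4) gives $f(S,S)\ge-3\epsilon-1/n$.

Since $f(S,S)+2f(S,S^c)+f(S^c,S^c)=0$, it follows that $|f(S,S)|\le6\epsilon+1/n$ for every $S$. Writing $f(S)$ for $f(S,S)$, we finish with the identity

$$2f(S,S')=f(S\cup S')+f(S\cap S')-f(S\setminus S')-f(S'\setminus S).\qquad∎$$

How small must the discrepancy be in terms of $d$ and $\epsilon$? The exponent 14 in Theorem 1(b) comes from crude estimates.

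## 3 Rounding the Relaxation

In this section $\rho=1$ and there are no anchors. For complete data and unsquared distances, a logarithmic approximation on the line [10] and additive approximation schemes in fixed dimension [2] are known.

With missing data, no finite ratio is achievable in polynomial time for the full objective of (1) unless P = NP, even when the discrepancy is small. Indeed, deciding whether the optimal value is zero is NP-hard [22]. Adding a large disjoint clique with zero data makes the discrepancy small and preserves the answer. We therefore allow a small fraction of the points to be discarded.

Given a feasible point $D=D(q)$ of (2), we round as follows.

1. For each nonempty set $L$ of at most $d+1$ indices, compute the squared distances from $q_1,\dots,q_n$ to the affine hull of $\{q_l\}_{l\in L}$. Let $t(L)$ be the $\lceil(1-\epsilon)n\rceil$-th smallest.
2. Choose $L$ to minimize $t(L)$. Let $\hat C$ index the points whose squared distance is at most $t(L)$.
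3. Let $\hat z_i$ be the projection of $q_i$ onto this affine hull, which we identify isometrically with a subset of $\Re^d$.

For fixed $d$, this takes polynomially many arithmetic operations. The cost of the output on the retained points is

$$\hat F:=\frac1{|\mathcal A|}\sum_{(i,j)\in\mathcal A,\ i,j\in\hat C}\big|D(\hat z)_{ij}-b_{ij}\big|.$$

**Theorem 2** *There are absolute constants $c,c'>0$ such that the following holds. Let $0<\epsilon<1/2$, $\operatorname{disc}(\mathcal A)\le c(\epsilon/d)^{14}$, and $K:=c'd^9\epsilon^{-7}$. Let $b$ be arbitrary, and let $F^*$ be the optimal value of (1).*

**(a)** *We have $|\hat C|\ge(1-\epsilon)n$ and $\hat F\le K\max\{F^*,\|D-b\|_{\mathcal A}\}$. In particular, $\hat F\le KF^*$ if $D$ solves (2).*

**(b)** *There is a set $C'\subseteq\hat C$ with $|C'|\ge(1-2\epsilon)n$, depending only on the graph and the output, such that*

$$\|D(\hat z)-D(z^0)\|_{C'}\le K\big(\hat F+\|D(z^0)-b\|_{\mathcal A}\big)\qquad\text{for every configuration } z^0.$$

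The proof is given in Appendix B. Part (a) assumes no true configuration behind the data. In part (b), the set is determined by the graph and the output, and the bound by $\hat F$ and the noise level. Can $K$ be replaced by an absolute constant, as in (5)?

## 4 Error Bound for Networks with a Fixed Radio Range

When only nearby points can be measured, the discrepancy is large. By Proposition 1(c), (4) cannot then hold for all configurations. A constant-factor bound survives if the points are well spread.

Javanmard and Montanari [13] treat uniformly random points with all pairs within range $R$ measured and uniformly bounded noise. For a trace-minimizing SDP, they bound the error by $O((nR^d)^5R^{-4})$ times the noise. For fixed $R$ this factor is of order $n^5$. The factor below is independent of $n$, and a bounded average degree suffices.

Partition $[0,1]^d$ into a grid of cubes of side $1/\lceil2\sqrt d/R\rceil$. Points in the same cube, or in cubes sharing a facet, are within distance $R$. With $v_i:=(1,z_i^0)$, assume that

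$$\frac1n\sum_{i:\,z_i^0\in Q}v_iv_i^T\succeq\mu I\qquad\text{for every cube } Q. \tag{6}$$

For independent points drawn from a density bounded away from zero, (6) holds with high probability for some $\mu>0$ independent of $n$.

**Theorem 3** *Let $\rho=1$. There are $K=K(d,R,\mu)$ and $k_0=k_0(d,R,\mu,\epsilon)$ such that the following holds. Let $z^0$ be a configuration in $[0,1]^d$ satisfying (6). Measure each pair within distance $R$ independently with probability $p_0\ge k_0/n$. Then, with probability at least $1-e^{-n}$, there is a set $C$ with $|C|\ge(1-\epsilon)n$ such that*

$$\|D-D(z^0)\|_C\le K\delta$$

*for all data $b$ and every solution $D$ of (2).*

The proof is given in Appendix B. Unlike [13], we do not cover ranges that shrink with $n$. What is the correct dependence of $K$ on $R$?

## 5 Appendix A: A Proof of Theorem 1

The proof has three steps. We first rescale a few coordinates to make $\mathcal N$ incoherent. We then delete a few vertices so that the graph is uniform at every remaining vertex. Finally, we prove a restricted isometry inequality on the cone. The zero diagonal is essential in the last step, where it bounds the high-rank part of $H$ by the low-rank part.

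The first step is the reweighting lemma of Cohen et al. [9]. We include a short proof.

**Lemma 1** *Let $v_1,\dots,v_n\in\Re^r$ and $\nu>0$. There are weights $\sigma_i\in[0,1]$, all but at most $rn/\nu$ equal to 1, and a linear map $\Phi$, injective on the span of the $\sigma_iv_i$, such that the vectors $u_i:=\sigma_i\Phi v_i$ satisfy, on their span,*

$$\frac1n\sum_iu_iu_i^T=I,\qquad\|u_i\|^2\le\nu\quad\forall i. \tag{7}$$

**Proof.** For $t>0$, let $\Sigma_t(\omega):=tI+\frac1n\sum_j\omega_jv_jv_j^T$. Maximize $\sum_i\omega_i$ over the nonempty compact set of $\omega\in[0,1]^n$ satisfying $\omega_iv_iv_i^T\preceq\nu\Sigma_t(\omega)$ for all $i$.

Increasing $\omega_i$ only relaxes the constraints with other indices. So at a maximizer, $\omega_i<1$ implies $\omega_iv_i^T\Sigma_t(\omega)^{-1}v_i=\nu$. These quantities sum to at most $rn$ over all $i$. Hence at most $rn/\nu$ of the $\omega_i$ are below 1.

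Let $t\downarrow0$ along a subsequence on which the maximizers converge and this index set is constant. The limit satisfies $\omega_iv_iv_i^T\preceq\nu\Sigma_0(\omega)$. Take $\sigma_i=\sqrt{\omega_i}$, and let $\Phi$ be the square root of the pseudoinverse of $\Sigma_0(\omega)$. ∎

To cover Theorem 3 as well, we work in the following setting. The matrix $A$ is symmetric with nonnegative entries, $\Gamma$ is symmetric with entries in $[0,1]$, and $p>0$. We put $k:=pn$ and $B:=A-p\Gamma$, and assume that

$$|B(S,S')|\le\gamma kn\qquad\forall S,S'. \tag{8}$$

The second step combines Grothendieck's factorization, used as in [17], with a vertex deletion process like that in [1].

**Lemma 2** *Let $0<\theta<1$ and $f^1,\dots,f^N\in[-1,1]^n$. Suppose (8) holds with $\gamma\le\theta^2/(3200(N+1))$. Then there is a set $C$ with $|C|\ge(1-\theta)n$ such that $\|B_{C\times C}\|\le\theta k$ and, for all $i\in C$ and all $l$,*

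$$\sum_{j\in C}A_{ij}\le2k,\qquad\Big|\sum_{j\in C}B_{ij}f_j^l\Big|\le\theta k.$$

**Proof.** Let $\xi:=\theta/20$, so that $\gamma\le\xi^2/(8(N+1))$. By (8), $|x^TBy|\le4\gamma kn$ for $x,y\in[-1,1]^n$. Grothendieck's theorem in factorization form [20], with constant less than 2, then gives probability vectors $\pi,\pi'$ such that

$$|x^TBy|\le8\gamma kn\Big(\sum_i\pi_ix_i^2\Big)^{1/2}\Big(\sum_j\pi'_jy_j^2\Big)^{1/2}\qquad\forall x,y\in\Re^n.$$

At most $2\xi n$ indices have $\max\{\pi_i,\pi_i'\}>1/(\xi n)$. On the remaining indices, $B$ has norm at most $8\gamma k/\xi\le\xi k$.

Let $f^0:=\mathbf 1$. For each $l\ge0$ we have $\sum_i|(Bf^l)_i|\le4\gamma kn$. So at most $\xi n/2$ indices $i$ have $|(Bf^l)_i|>\xi k$ for some $l$. Let $J$ consist of both kinds of exceptional indices. Then $|J|\le3\xi n$.

As long as some $i\notin J$ has $A(\{i\},J)>13\xi k$, add it to $J$. If $J$ starts empty, nothing is added. Otherwise $3\xi n\ge1$, and $t:=\lceil3\xi n\rceil\le6\xi n$. After $t$ additions we would have $|J|\le2t$ and, by (8),

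$$26\xi kt<A(J,J)\le4pt^2+\gamma kn\le25\xi kt,$$

a contradiction. So the process stops with $|J|\le6\xi n$.

Let $C$ be the complement of $J$. For $i\in C$,

$$\Big|\sum_{j\in C}B_{ij}f^l_j\Big|\le|(Bf^l)_i|+A(\{i\},J)+p|J|\le20\xi k.$$

Also $\sum_jA_{ij}\le k+|(Bf^0)_i|\le2k$. ∎

The third step is the main one.

**Proposition 2** *Let $u_1,\dots,u_n$ satisfy (7) with $\nu\ge1$. Put $\kappa:=2\nu$ and $\mathcal N:=\{y\mid\sum_iy_iu_i=0\}$.*

**(a)** *Let $\rho\ge1$ and $0<\epsilon<1$. If (8) holds with $\gamma$ sufficiently small in terms of $\nu,\rho,\epsilon$, then there is a set $C$ with $|C|\ge(1-\epsilon)n$ such that*

$$\Big|\sum_{i,j\in C}B_{ij}|H_{ij}|^\rho\Big|\le\epsilon p\sum_{i,j\in C}|H_{ij}|^\rho\qquad\forall H\in\mathcal K(\mathcal N).$$

**(b)** *If all entries of $\Gamma$ equal 1 and (8) holds with $\gamma\le10^{-7}\kappa^{-14}$, then there is a set $C$ with $|C|\ge(1-1/\kappa)n$ such that*

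$$p\sum_{i,j\in C}|H_{ij}|\le80\kappa^5\sum_{i,j\in C}A_{ij}|H_{ij}|\qquad\forall H\in\mathcal K(\mathcal N).$$

**Proof.** Taking traces in (7) shows that the $u_i$ span a space of dimension at most $\nu$. If this dimension is zero, then $\mathcal K(\mathcal N)=\{0\}$ and there is nothing to prove.

In both parts, $C$ comes from Lemma 2 with some $\theta\le1/\kappa$ and with vectors $f^l$ that do not depend on $H$. We specify these below. From now on, all indices and matrices are restricted to $C$. Note that $\sum_j|B_{ij}|\le3k$ for each $i$.

*Decomposition of $H$.* We have $\Sigma:=\frac1n\sum_{i\in C}u_iu_i^T\succeq\frac12I$. Let $w_i:=\Sigma^{-1/2}u_i$, and let $U$ have rows $w_i^T$. Then $U^TU=nI$ and $\|w_i\|^2\le\kappa$. The matrix $\Pi:=UU^T/n$ is an orthogonal projection with $|\Pi_{ij}|\le\kappa/n$.

We split $H\in\mathcal K(\mathcal N)$ into tangent and normal parts, as in [7]:

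$$\Delta:=\tfrac1n\big(I-\tfrac12\Pi\big)HU,\qquad X:=\Delta U^T,\qquad W:=(I-\Pi)H(I-\Pi).$$

Then $H=X+X^T+W$ and $WU=0$. Also $W\succeq0$, since vectors in the range of $I-\Pi$, extended by zeros, lie in $\mathcal N$.

Let $g_i^T$ be the rows of $\Delta$, and put $a_i:=\|g_i\|$ and $s:=\sum_ia_i^\rho$. Since $H_{ii}=0$, we have $W_{ii}=-2X_{ii}$. Therefore

$$|X_{ij}|\le\sqrt\kappa\,a_i,\qquad W_{ii}\le2\sqrt\kappa\,a_i,\qquad|W_{ij}|\le2\sqrt{\kappa a_ia_j}. \tag{9}$$

With $h_i:=\frac1n\sum_j|H_{ij}|$, the definition of $\Delta$ gives $a_i\le\sqrt\kappa\,\big(h_i+\frac\kappa{2n}\sum_jh_j\big)$. The inequalities of Minkowski and Jensen, together with $\kappa\ge2$, yield

$$ks\le\kappa^{3\rho/2}\,p\sum_{i,j}|H_{ij}|^\rho. \tag{10}$$

Since $HU=(X+X^T)U$, (10) also holds with $X+X^T$ in place of $H$.

We will use one more fact. For vectors $\phi_i,\phi'_j$ in a Hilbert space and any $I\subseteq C$, the bound $\|B\|\le\theta k$ gives

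$$\Big|\sum_{i,j\in I}B_{ij}\langle\phi_i,\phi'_j\rangle\Big|\le\theta k\Big(\sum_{i\in I}\|\phi_i\|^2\Big)^{1/2}\Big(\sum_{j\in I}\|\phi'_j\|^2\Big)^{1/2}. \tag{11}$$

Let $\|Y\|_{\rm f}$ be the least value of $\max_i\|\phi_i\|\max_j\|\phi_j'\|$ over all factorizations $Y_{ij}=\langle\phi_i,\phi'_j\rangle$. This is a norm, and it bounds the entries of $Y$. By taking tensor products, it is submultiplicative under entrywise multiplication.

*Part (a).* Let $0<\beta<1$, to be chosen later. Write

$$|H_{ij}|^\rho=|X_{ij}|^\rho+|X_{ji}|^\rho+\Psi_{ij}.$$

We treat the first two terms row by row. We treat $\Psi$ by grouping the $a_i$ according to scale.

Choose vectors $x^1,\dots,x^N$ in the ball of radius $\sqrt2$ so that each $x$ in that ball has an $l$ with

$$\big||\langle x,u\rangle|^\rho-|\langle x^l,u\rangle|^\rho\big|\le\beta\qquad\text{whenever }\|u\|^2\le\nu.$$

By compactness, $N$ can be bounded in terms of $\nu,\rho,\beta$. In Lemma 2, take $f_j^l:=\kappa^{-\rho/2}|\langle x^l,u_j\rangle|^\rho$. For each $i$ there is an $x$ in the ball with $X_{ij}=a_i\langle x,u_j\rangle$ for all $j$. Hence

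$$\Big|\sum_{i,j}B_{ij}\big(|X_{ij}|^\rho+|X_{ji}|^\rho\big)\Big|\le2(\kappa^{\rho/2}\theta+3\beta)\,ks. \tag{12}$$

If $a_i$ or $a_j$ is zero, then $\Psi_{ij}=0$ by (9). Otherwise suppose $a_i\ge a_j$ and put $t:=\log(a_i/a_j)$. By (9), both $|H_{ij}|$ and $|X_{ij}|$ are at most $4\sqrt\kappa\,a_i$, and $|H_{ij}-X_{ij}|\le3\sqrt\kappa\,a_ie^{-t/2}$. The mean value theorem and $|X_{ji}|\le\sqrt\kappa\,a_ie^{-t}$ then give

$$|\Psi_{ij}|\le c_1a_i^\rho e^{-t/2},\qquad c_1:=\rho(4\sqrt\kappa)^\rho.$$

Partition the real line into intervals of length $1/\beta$, with a uniformly random offset. Group the indices with $a_i>0$ into *bands*, according to the interval containing $\log a_i$. The pair above is separated with probability at most $\beta t$, and $te^{-t/2}\le1$. So for some offset,

$$\sum_{i,j\text{ in different bands}}|B_{ij}||\Psi_{ij}|\le\beta c_1\sum_{i,j}|B_{ij}|(a_i^\rho+a_j^\rho)\le6\beta c_1ks. \tag{13}$$

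Fix such an offset and a band $I$, and let $\alpha:=\min_{i\in I}a_i$. Then $a_i\le e^{1/\beta}\alpha$ on $I$. Let $Y$ be any one of $H/\alpha$, $X/\alpha$, $X^T/\alpha$, restricted to $I\times I$. By (9) and $W\succeq0$,

$$\|Y\|_{\rm f}\le M:=4\sqrt\kappa\,e^{1/\beta}.$$

Choose a polynomial $\sum_l\pi_lt^l$ within $\beta$ of $|t|^\rho$ on $[-M,M]$, and let $c_2:=\sum_l|\pi_l|M^l$. The constant $c_2$ depends only on $\nu,\rho,\beta$. Applying the polynomial entrywise to $Y$ gives a matrix whose norm $\|\cdot\|_{\rm f}$ is at most $c_2$. By (11),

$$\Big|\sum_{i,j\in I}B_{ij}|Y_{ij}|^\rho\Big|\le(c_2\theta+3\beta)\,k|I|.$$

Multiply by $\alpha^\rho$ and use $\alpha^\rho|I|\le\sum_{i\in I}a_i^\rho$. Summing over the three choices of $Y$ and over the bands yields

$$\Big|\sum_{i,j\text{ in the same band}}B_{ij}\Psi_{ij}\Big|\le3(c_2\theta+3\beta)\,ks. \tag{14}$$

Adding (12)–(14) and using (10), we obtain

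$$\Big|\sum_{i,j}B_{ij}|H_{ij}|^\rho\Big|\le\Big[(15+6c_1)\beta+(2\kappa^{\rho/2}+3c_2)\theta\Big]\kappa^{3\rho/2}\,p\sum_{i,j}|H_{ij}|^\rho.$$

First choose $\beta$ so that its term contributes at most $\epsilon/2$. This fixes $N$ and $c_2$. Then choose $\theta\le\min\{\epsilon,1/\kappa\}$ so that its term also contributes at most $\epsilon/2$. Finally choose $\gamma$ as in Lemma 2. This proves (a).

*Part (b).* Here $\rho=1$. Let $\theta:=1/(44\kappa^6)$ and $\eta:=\kappa^2\theta$. Let the vectors $f^l$ list the entries of $u_ju_j^T/\nu$. Then $N+1\le\kappa^2$, so Lemma 2 applies. It gives $\|B\|\le\eta k$ and

$$\sum_jA_{ij}w_jw_j^T=kI+E_i,\qquad E_i:=\sum_jB_{ij}w_jw_j^T,\qquad\|E_i\|\le\eta k.$$

If $s=0$, then $H=0$ by (9), so assume $s>0$. Put $P:=X+X^T$ and $\mathcal E:=\sum_{i,j}A_{ij}|H_{ij}|$. We bound $\sum A_{ij}|P_{ij}|$ from above and from below.

Since $U^TWU=0$ and $2\operatorname{tr}X=-\operatorname{tr}W$,

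$$\sum_{i,j}A_{ij}\langle w_i,w_j\rangle H_{ij}=-k\operatorname{tr}W+2\sum_ig_i^TE_iw_i+\sum_{i,j}B_{ij}\langle w_i,w_j\rangle W_{ij}.$$

The matrix $(\langle w_i,w_j\rangle W_{ij})$ is positive semidefinite, with trace at most $\kappa\operatorname{tr}W$. As $\eta\kappa\le\frac12$, it follows that

$$k\operatorname{tr}W\le2\kappa\mathcal E+4\eta\sqrt\kappa\,ks.$$

Also $|W_{ij}|\le\frac12(W_{ii}+W_{jj})$, so $\sum A_{ij}|W_{ij}|\le2k\operatorname{tr}W$. Hence

$$\sum_{i,j}A_{ij}|P_{ij}|\le5\kappa\mathcal E+8\eta\sqrt\kappa\,ks. \tag{15}$$

For the lower bound, use the convention $0/0=0$ and let $\alpha_{ij}:=\langle g_i,w_j\rangle/a_i$. Define

$$G_{ij}:=\frac{P_{ij}^2}{a_i+a_j}=a_i\alpha_{ij}^2+a_j\alpha_{ji}^2-\frac{a_ia_j}{a_i+a_j}(\alpha_{ij}-\alpha_{ji})^2.$$

By the bound on $E_i$, each of the first two terms contributes at most $\eta ks$ in absolute value to $\sum B_{ij}G_{ij}$.

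In the last term, $a_ia_j/(a_i+a_j)$ is the inner product of the functions $a_ie^{-a_it}$ and $a_je^{-a_jt}$ in $L^2(0,\infty)$. Their squared norms are $a_i/2$ and $a_j/2$. The matrix with entries $(\alpha_{ij}-\alpha_{ji})^2$ has $\|\cdot\|_{\rm f}\le4\kappa$. By (11), this term contributes at most $2\kappa\eta ks$. Thus $|\sum B_{ij}G_{ij}|\le3\kappa\eta ks$.

By the Cauchy–Schwarz inequality, and (10) with $P$ in place of $H$,

$$\sum_{i,j}G_{ij}\ge\frac{\big(\sum_{i,j}|P_{ij}|\big)^2}{2ns}\ge\frac{ns}{2\kappa^3}.$$

Since $G_{ij}\le\sqrt\kappa\,|P_{ij}|$, we get

$$\sqrt\kappa\sum_{i,j}A_{ij}|P_{ij}|\ge\Big(\frac1{2\kappa^3}-3\kappa\eta\Big)ks.$$

Combining this with (15) and $11\kappa\eta=1/(4\kappa^3)$ yields $ks\le20\kappa^{9/2}\mathcal E$. Finally, (9) gives $|H_{ij}|\le2\sqrt\kappa\,(a_i+a_j)$. Hence $p\sum|H_{ij}|\le4\sqrt\kappa\,ks\le80\kappa^5\mathcal E$. ∎

**Proof of Theorem 1.** Write $\mathcal N=\{y\mid\sum_iy_iv_i=0\}$ with $v_i\in\Re^r$. Apply Lemma 1 with $\nu=2r/\epsilon$, so that at most $\epsilon n/2$ weights differ from 1.

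For $H\in\mathcal K(\mathcal N)$, let $\tilde H_{ij}:=\sigma_i\sigma_jH_{ij}$. If $\sum y_iu_i=0$, then $\sum y_i\sigma_iv_i=0$, and hence $y^T\tilde Hy\ge0$. So Proposition 2 applies to $\tilde H$. We take all entries of $\Gamma$ equal to 1, so that (8) says $\operatorname{disc}(\mathcal A)\le\gamma$.

Let $C_0$ be the set given by Proposition 2(a) for $\epsilon/2$, and let $C:=\{i\in C_0\mid\sigma_i=1\}$. Then $|C|\ge(1-\epsilon)n$, and

$$\Big(1-\frac\epsilon2\Big)p\sum_{i,j\in C}|H_{ij}|^\rho\le\Big(1-\frac\epsilon2\Big)p\sum_{i,j\in C_0}|\tilde H_{ij}|^\rho\le\sum_{i,j\in C_0}A_{ij}|\tilde H_{ij}|^\rho\le\sum_{(i,j)\in\mathcal A}|H_{ij}|^\rho.$$

Dividing by $pn^2$ proves (a). Part (b) follows in the same way from Proposition 2(b), with $\kappa=4r/\epsilon$. ∎

## 6 Appendix B: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** (a) Take any configuration $z$ in $\Re^d$. Put $H:=D(z)-D$ and $\bar\delta:=\max\{\|D(z)-b\|_{\mathcal A},\|D-b\|_{\mathcal A}\}$. Theorem 1(b), applied with $\epsilon/3$, gives a set $C$ with $|C|\ge(1-\epsilon/3)n$ and

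$$\bar h:=\|H\|_C=O\big((d/\epsilon)^5\big)\,\bar\delta.$$

Apply Lemma 1 with $\nu=3(d+1)/\epsilon$, taking $v_i=(1,z_i)$ for $i\in C$ and $v_i=0$ otherwise. Let $h_i:=\frac1n\sum_{j\in C}|H_{ij}|$. Let $C_1$ consist of those $i\in C$ with $\sigma_i=1$ and $h_i\le3\bar h/\epsilon$. By Markov's inequality, $|C_1|\ge(1-\epsilon)n$.

For $i\in C_1$, the vector

$$y:=e_i-\frac1n\sum_j\langle u_i,u_j\rangle\sigma_je_j$$

is supported in $C$, and it lies in $\mathcal N_z$ by (7). Moreover, $\sum_jy_jq_j=q_i-\Lambda(z_i)$, where

$$\Lambda(\zeta):=\frac1n\sum_j\langle\Phi(1,\zeta),u_j\rangle\sigma_jq_j$$

is affine in $\zeta$. By (3), $H_{ii}=0$, and $3/\epsilon\le\nu/2$,

$$\|q_i-\Lambda(z_i)\|^2=\tfrac12y^THy\le\nu h_i+\tfrac12\nu^2\bar h\le\nu^2\bar h.$$

Choose $L_0\subseteq C_1$ to index a simplex of maximum volume within the affine hull of $\{z_i\}_{i\in C_1}$. By Cramer's rule, each $z_i$ with $i\in C_1$ has barycentric coordinates $\alpha_l\in[-1,1]$ relative to this simplex. Since $\Lambda$ is affine,

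$$\Big\|q_i-\sum_{l\in L_0}\alpha_lq_l\Big\|\le(d+2)\nu\sqrt{\bar h}.$$

So the set $L$ chosen by the algorithm has $t(L)\le t(L_0)\le(d+2)^2\nu^2\bar h$.

For $i,j\in\hat C$, the Pythagorean theorem gives $0\le D_{ij}-D(\hat z)_{ij}\le4t(L)$. Hence $\hat F\le\bar\delta+4t(L)=O(d^9\epsilon^{-7})\,\bar\delta$. Taking the infimum over $z$ proves (a).

(b) Let $\mathcal N:=\{y\mid\sum_{i\in\hat C}y_i(1,\hat z_i)=0\}$. Theorem 1(b) gives a set $C$ that depends only on $\mathcal N$ and the graph. Let $C':=C\cap\hat C$.

For any $z^0$, let $H$ agree with $D(\hat z)-D(z^0)$ on $\hat C\times\hat C$ and vanish elsewhere. By (3), $H\in\mathcal K(\mathcal N)$. Also $\|H\|_{\mathcal A}\le\hat F+\|D(z^0)-b\|_{\mathcal A}$. Theorem 1(b) now gives the claim. ∎

**Proof of Theorem 3.** Let $\Gamma_{ij}=1$ if $i\ne j$ and $\|z_i^0-z_j^0\|\le R$, and let $\Gamma_{ij}=0$ otherwise. By Bernstein's inequality and a union bound, (8) holds with $p=p_0$ except with probability $2\cdot4^n\exp(-\gamma^2p_0n^2/6)$. This is at most $e^{-n}$ if $p_0n\ge24/\gamma^2$. We may take $\gamma<\mu^2/2$, so that (8) implies $0<|\mathcal A|\le2p_0n^2$.

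By (6), a linear change of coordinates turns the $v_i$ into vectors satisfying (7) with $\nu=(d+1)/\mu$. Let $C$ be given by Proposition 2(a) with accuracy $\epsilon_1\le\min\{\epsilon,1/(2\nu)\}$. Identify each cube with the indices in $C$ of the points it contains. Then

$$\Sigma_Q:=\frac1n\sum_{j\in Q}v_jv_j^T\succeq\frac\mu2I,\qquad|v_i^T\Sigma_Q^{-1}v_j|\le\kappa:=2\nu.$$

Let $H:=D(z^0)-D$ and $h(Q,Q'):=\sum_{i\in Q,j\in Q'}|H_{ij}|$. Fix a cube $Q$. For $i\in C$, put

$$y^i:=e_i-\frac1n\sum_{j\in Q}(v_i^T\Sigma_Q^{-1}v_j)\,e_j,\qquad\eta_i:=\frac1n\sum_{j\in Q}|H_{ij}|,\qquad\bar\eta:=\frac{h(Q,Q)}{n^2}.$$

Then $y^i\in\mathcal N_{z^0}$ and

$$|(y^i)^THy^l-H_{il}|\le\kappa(\eta_i+\eta_l)+\kappa^2\bar\eta.$$

Since $H$ is positive semidefinite on $\mathcal N_{z^0}$, $|(y^i)^THy^l|$ is at most the average of $(y^i)^THy^i$ and $(y^l)^THy^l$. Using the last display with equal indices and $H_{ii}=H_{ll}=0$, we obtain

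$$|H_{il}|\le2\kappa(\eta_i+\eta_l)+2\kappa^2\bar\eta.$$

Summing over $i\in Q'$ and $l\in Q''$ gives

$$h(Q',Q'')\le2\kappa\big(h(Q',Q)+h(Q,Q'')\big)+2\kappa^2h(Q,Q).$$

Distinct points in equal or adjacent cubes have $\Gamma_{ij}=1$. Induction on the grid distance between two cubes therefore yields

$$\sum_{i,j\in C}|H_{ij}|\le K_1\sum_{i,j\in C}\Gamma_{ij}|H_{ij}|,$$

where $K_1$ depends only on $d,R,\mu$. Require also that $\epsilon_1\le1/(2K_1)$. Proposition 2(a) then gives

$$\sum_{i,j\in C}A_{ij}|H_{ij}|\ge\frac{p_0}{2K_1}\sum_{i,j\in C}|H_{ij}|.$$

Hence $\|H\|_C\le4K_1\|H\|_{\mathcal A}\le8K_1\delta$. ∎
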